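# Two Queries per Point: Active Recovery of Ball Clusters in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Active clustering places a point by comparing it with a member of each of the $k$ clusters in turn, which can take $k-1$ pairwise queries. This paper determines the true price when the clusters lie in disjoint Euclidean balls. We assume no margin, and nothing about densities, cluster sizes, radii or dimension. A deterministic algorithm recovers all $n$ labels with $2n+O(k^2)$ queries, and the order $n+k^2$ is optimal. To our knowledge, the best previous bound in this generality was $O(nk)$. The constant 2 is optimal for deterministic algorithms whose constraints certify their output. For fixed $k\ge3$, it drops to exactly $3/2$ if the algorithm may either randomize or trust the model, and to exactly $1$ if it may do both.

## 1 Introduction

Pairwise *must-link* and *cannot-link* constraints are often easier to obtain than class labels, but each carries less information. Basu, Banerjee and Mooney [4] select them in two phases. `Explore` finds a point of every cluster by farthest-first traversal. `Consolidate` then places further points, trying the clusters in order of centroid distance. They price one label at $k-1$ pairwise queries in the worst case. For arbitrary partitions, no deterministic algorithm does better [12].

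The data model of [4], however, puts the clusters in disjoint balls, and this geometry is used only to analyze `Explore`. We ask what it does for `Consolidate`: *how many pairwise queries does a label cost when the clusters are disjoint balls?*

One might expect no saving. The balls may almost touch, and the dimension may exceed the number of points, as it does for every text dataset in [4]. Even two balls can then split the data arbitrarily, so labels cannot be predicted. Sorting by centroid distance fails even on a line. Spread one large cluster evenly over $[-1,1]$, and put about $k/2$ tiny clusters just beyond each end. Then `Consolidate` spends about $k/2$ queries on each of half the points.

We show that although the label cannot be predicted, a list of *two* labels can. Our algorithm guesses two clusters for each point, and both guesses are wrong for only $O(k)$ points in the whole dataset. If the balls overlap to depth $L$, then $2L$ guesses suffice, and this number is also optimal.

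Section 2 sets up the model and proves the geometric fact behind these results. Section 3 presents the algorithm. Section 4 gives lower bounds and the exact price of a label. The longer proofs are in the Appendix.

## 2 Pairwise Queries on Ball Clusters

Let $\mathcal X\subset\mathbb R^d$ be a set of $n$ points with an unknown partition into nonempty clusters $\mathcal X_1,\dots,\mathcal X_k$. A noiseless oracle tells whether two given points share a cluster.

The clustering has *ply at most $L$* if there are closed Euclidean balls $B_1,\dots,B_k$ with $\mathcal X_h=\mathcal X\cap B_h$ such that no point of $\mathbb R^d$ lies in more than $L$ of them. Ply 1 means disjoint balls. The algorithm sees $\mathcal X$ but not the balls.

We consider two kinds of algorithm. Neither may err, and a randomized algorithm is charged its expected number of queries.

- A *certified* algorithm is correct on every partition and is not told $k$. Equivalently, it stops only when must-links connect each cluster and a cannot-link joins every two clusters.
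- A *trusting* algorithm is told $k$ and need only be correct on clusterings of ply 1.

Small ply is essential. Take $\mathcal X$ to be the standard basis $\{e_1,\dots,e_n\}$. In *every* partition of this set, the clusters have disjoint convex hulls, and each is cut out by a ball about its centroid. So these weaker assumptions save no queries.

An arbitrary metric does not suffice either. Adjoin to $\mathcal X$ a center for each subset, at distance 1 from its members, and let all other distances be 2. Then every partition is given by disjoint balls.

From now on, put
$$\ell=2L,\qquad \Lambda=4(2L+1)^2+1 .$$
A ball *crosses the shell* $(z,t)$, for $t>0$, if it contains a point within distance $t$ of $z$ and a point at distance at least $\Lambda t$ from $z$.

**LEMMA 1.** *In a clustering of ply at most $L$, no shell is crossed by more than $\ell$ balls.*

*Proof.* Normalize $z=0$ and $t=1$, and suppose that $m=2L+1$ balls cross. Each has radius at least $r=2m^2$, so each contains a ball of radius exactly $r$ that meets the unit ball. Write the centers of these smaller balls as $s_ia_i$, with $\|a_i\|=1$ and $0\le s_i\le r+1$.

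As in Bang's lemma [2], choose signs $\varepsilon_i$ that maximize the norm of $v=\sum_i\varepsilon_ia_i$. Since $\|v-2\varepsilon_ia_i\|\le\|v\|$, we have $\varepsilon_i\langle a_i,v\rangle\ge1$. After reversing all signs if necessary, at least $L+1$ of them are positive. For these $i$,
$$\|s_ia_i-2v\|^2\le s_i^2-4s_i+4m^2\le\max(2r,\;r^2-3)\le r^2,$$
where the middle step uses convexity in $s_i$. Hence $2v$ lies in $L+1$ balls, a contradiction. ∎

## 3 Active Learning Algorithm

Lemma 1 provides a margin for lists of $\ell$ labels, but only locally, at a scale that depends on the point. The number of scales is unbounded, so we cannot afford to learn at all of them. The algorithm `Shortlist` (Figure 1) visits the scales from coarse to fine, and starts learning only where reusing earlier labels has failed.

**3.1 Exploration.** The first point found in cluster $h$ is its *founder* $p_h$. We always process the unplaced point $x$ farthest from the founders. (`Explore` instead measures distance to all placed points.) Let $\sigma$ be this distance and $q$ the nearest founder. The *level* of $x$ is the integer $j$ with $\Lambda^{j-1}<\sigma\le\Lambda^j$, and its *site* is $(q,j)$. All ties are broken by the lexicographic order of points or founders.

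**3.2 Consolidation.** A site is initially *closed*. Each founder $q$ keeps a first-in first-out queue of at most $\ell$ clusters, which are the guesses at its closed sites. When these guesses fail, the site *opens*.

At an open site $(q,j)$, the guesses are chosen among *candidates* of two kinds.

- Every known cluster $h$ with $\|p_h-q\|\le\Lambda^{j+1}$ is a candidate, with *key* $(h,p_h,j)$.
- Every cluster $h$ recorded as a *guest* of the site is a candidate, with key $(h,q,j)$.

Each key $(h,c,j)$ has a weight vector $w\in\mathbb R^{d+2}$, shared by all sites that use that key. The candidate's *score* is $\langle w,\phi\rangle$, where
$$\phi=(1,\,u,\,\|u\|^2),\qquad u=\frac{x-c}{2\Lambda^{j+1}}. \tag{3.1}$$
For both kinds of candidate, $\|u\|\le1$.

> **Algorithm:** `Shortlist`
>
> **Input:** Points $\mathcal X$, a pairwise oracle, a ply bound $L$.
>
> **Output:** The clustering of $\mathcal X$.
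>
> **Method:**
>
> 1. Make the first point a founder, and count it as a *miss*. Start with all sites closed, all queues empty and all weights zero.
> 2. While some point is unplaced:
>    - 2a. Take the unplaced point $x$ farthest from the founders. Let $(q,j)$ be its site.
>    - 2b. If the site is closed, let $G$ be the queue of $q$. Otherwise let $G$ be the $\ell$ candidates of highest score, or all candidates if there are fewer.
>    - 2c. Query $x$ with the founders of $G$, then with the other founders, until a must-link is returned. If there is none, $x$ becomes a founder. Let $y$ be the cluster of $x$.
>    - 2d. If $y\notin G$, then $x$ is a miss:
>      - If the site is closed, open it and append $y$ to the queue of $q$, dropping the oldest entry on overflow.
>      - Else, if $y$ was a candidate, add $\ell\phi$ to its weight and subtract $\phi$ from the weight of each $h\in G$, using each key's own $\phi$.
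>      - Else, if $x$ is not a founder, record $y$ as a guest of the site.

Figure 1: Algorithm `Shortlist`

**THEOREM 1.** *`Shortlist` is certified. On every clustering of ply at most $L$, in every dimension, it has at most $C_Lk$ misses, where $C_L$ depends only on $L$ and is polynomially bounded. It therefore asks at most*
$$2Ln+C_Lk^2$$
*queries. If $G$ is queried in random order, it asks at most $(L+\frac12)n+C_Lk^2$ in expectation.*

*Proof.* Every other point is must-linked to its founder, and the founders are pairwise cannot-linked, so the output is certified. Appendix A.1 shows that $O(\ell k)$ sites open, and Appendix A.2 deduces the bound on misses.

A miss costs at most $k$ queries. Any other point costs at most $\ell$, or at most $(\ell+1)/2$ on average under a random order. The order within $G$ does not affect later steps. ∎

Distances need updating and sorting only when a founder appears. The algorithm thus takes $O(nk(d+\log n))$ real-number operations.

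**3.3 Random points.** `Consolidate` labels random points because they give good centroid estimates. Our bound carries over to that use.

**COROLLARY 1.** *Suppose that the points of a clustering of ply at most $L$ arrive in uniformly random order. From the labels of the first $t-1$, one can list at most $2L$ clusters that include the cluster of the $t$-th with probability at least $1-C_Lk/t$. Placing the first $t$ points as they arrive costs at most $2Lt+C_Lk^2(1+\ln t)$ queries in expectation.*

*Proof.* Simulate `Shortlist` on the first $t$ points until it selects the new one, and output $G$. This uses only known labels. The set of misses in the full run does not depend on the order of arrival, and the new point is uniform among the $t$. Summing the miss probabilities gives the query bound. ∎

## 4 The Price of a Label

The following bounds are worst cases over datasets of unrestricted dimension.

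**THEOREM 2.** *Let $n>k\ge2$.*

*(a) For ply at most $L$ and $k\ge2L$, a deterministic certified algorithm needs $2L(n-k)+\binom k2$ queries.*

*For ply 1:*

*(b) A randomized certified algorithm needs $\frac32(n-k)+\binom k2-1$ queries.*

*(c) A randomized trusting algorithm needs $\max\{n-k,\ (k^2+k-2)/4\}$ queries.*

*(d) If $k\ge3$ and $n\ge k+2$, a deterministic trusting algorithm needs $\frac32(n-k)-\frac12$ queries.*

The proof is in Appendix A.3. With Theorem 1, it shows that *recovering disjoint balls takes $\Theta(n+k^2)$ queries* for all $n>k\ge2$, for both kinds of algorithm.

A trusting algorithm can improve the leading constant. Where two clusters are thoroughly mixed, their balls leave room for a third ball to hold one data point, but not two. A single must-link can then confirm two points at once.

**THEOREM 3.** *For fixed $k$ and $n\to\infty$, uniformly in $d$, there is a deterministic trusting algorithm with $(\frac32+o(1))n$ queries, and a randomized one with $(1+o(1))n$.*

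The proof is in Appendix A.4. For disjoint balls and every fixed $k\ge3$, the limiting number of queries per point is therefore exactly as follows.

| | Deterministic | Randomized |
|---|---|---|
| Certified | $2$ | $3/2$ |
| Trusting | $3/2$ | $1$ |

## 5 Related Work

For arbitrary partitions, Reyzin and Srivastava [16] gave an $O(nk)$-query algorithm. Liu and Mukherjee [12] proved that the deterministic complexity for known $k$ is exactly $(k-1)n-\binom k2$. Mazumdar and Saha [13] obtain large savings from a random similarity matrix, whereas our points are adversarial.

The closest geometric results assume a margin. Ashtiani et al. [1] recover center-based clusters with $O(k^2\log k+k\log n)$ queries for a fixed margin. Bressan et al. [6, 7] obtain bounds logarithmic in $n$ for ellipsoidal and convex clusters. These bounds diverge as the margin vanishes, and linear lower bounds are known in that case [7]. Those works also spend up to $k$ pairwise queries on each label. Black et al. [5] need no margin for boxes, but they count label queries and their bounds grow with $d$. We know of no earlier improvement on $O(nk)$ for disjoint balls that is free of both margin and dimension.

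List prediction is studied by Charikar and Pabbaraju [8] and by Moran et al. [15]. The weight update in step 2d and its potential argument are those of the List Perceptron of [15]. That algorithm assumes a margin for lists. Our contribution is to derive such a margin from the geometry, with only $O(k)$ weight vectors over all scales.

Farthest-first traversal is due to Gonzalez [9], and our count of scales is in the spirit of net-trees [10]. The notion of ply comes from Miller et al. [14]. Corollary 1 uses the leave-one-out argument of [11]. The decomposition in Appendix A.4 is a qualitative form of the metric dichotomy of Bartal et al. [3].

## 6 Conclusions and Future Work

When clusters lie in disjoint Euclidean balls, the amortized price of a label is a constant, whatever the number of clusters and the dimension. The number of clusters enters only through an additive $\Theta(k^2)$.

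These results are theoretical, and we report no experiments. The constant $C_L$ given by our proof is very large, although `Shortlist` never spends more than $k$ queries on a point. The error term in Theorem 3 comes from Ramsey's theorem and decays slowly. It remains open whether $\frac32n+O(k^2)$ queries suffice for a deterministic trusting algorithm, and how much of the saving survives a noisy oracle.

## A Appendix

### A.1 Analysis of exploration

Let $\rho_p$ be the value of $\sigma$ when the founder $p$ was processed, with $\rho_p=\infty$ for the first. Among all founders of the completed run, put
$$P_j=\{p:\rho_p>\Lambda^{j-1}\}.$$
The value of $\sigma$ never increases. This gives three facts.

**(F1)** Distinct founders satisfy $\|p-p'\|\ge\min(\rho_p,\rho_{p'})$.

**(F2)** Every founder that exists during or just after the processing of a point of level $j$ belongs to $P_j$.

**(F3)** Every $p\in P_j$ is within $\Lambda^j$ of $P_{j+1}$. Indeed, let $p\notin P_{j+1}$, and consider the start of the first iteration with $\sigma\le\Lambda^j$. The founders at that time are exactly $P_{j+1}$, and $p$ is still unplaced.

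We call every pair $(q,j)$ with $q\in P_j$ a site. By (F2), this includes all sites that the algorithm uses. Let $D_j(q)$ be the distance from $q$ to $P_j\setminus\{q\}$, possibly infinite. The site is *busy* if $D_j(q)\le2\Lambda^{j+1}$, and *quiet* otherwise.

**LEMMA 2.** *At most $6k$ sites are busy.*

*Proof.* Call $p\in P_j$ *young* at level $j$ if $\rho_p\le\Lambda^{j+2}$, and *old* otherwise. A founder is young at no more than three levels.

By (F1), old founders are more than $\Lambda^{j+2}>4\Lambda^{j+1}$ apart. So an old founder with a busy site has a young founder within $2\Lambda^{j+1}$, and no young founder serves two old ones. Each level thus has at most twice as many busy sites as young founders. ∎

**LEMMA 3.** *At most $24\ell k$ sites open.*

*Proof.* For a fixed $q$, the levels $j$ with $q\in P_j$ form an interval of integers. The busy levels cut it into maximal intervals of quiet levels, which we call *runs*. By Lemma 2, there are at most $7k$ runs over all founders. We show that at most $2\ell+2$ sites open in each. The total is then at most $6k+7k(2\ell+2)\le24\ell k$.

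Fix a run of $q$, and consider only the points processed at its sites. If there are any, let $J$ be their highest level.

Let $i<J$ be in the run and let $p\in P_i\setminus\{q\}$. The founder supplied for $p$ by (F3) is not $q$, because $(q,i)$ is quiet. Hence $D_i(q)\ge D_{i+1}(q)-\Lambda^i$. Summing, every $j\le J$ in the run satisfies
$$D_j(q)>2\Lambda^{J+1}-\Lambda^J>\Lambda^{J+1}. \tag{A.1}$$

Call a cluster *foreign* if it does not contain $q$. Suppose that a foreign cluster occurs at level $j$. Its ball has a point within $\Lambda^j$ of $q$. By (F2) and (A.1), its founder is farther than $\Lambda^{J+1}$ from $q$. The ball therefore crosses every shell $(q,\Lambda^i)$ with $j\le i\le J$. Applying Lemma 1 with $i=J$, at most $\ell$ foreign clusters occur in the run.

Suppose that the cluster of $q$ also occurs, and let $i$ be its highest level. Its ball contains $q$ and a point farther than $\Lambda^{i-1}$ from $q$, so it crosses $(q,\Lambda^{i-2})$. So does the ball of every foreign cluster that occurs at a level at most $i-2$. At those levels, at most $\ell$ clusters occur in all. Above level $i$, only foreign clusters occur.

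Thus, apart from at most two levels, the run consists of at most two stretches, each containing at most $\ell$ clusters. The points of a stretch are consecutive among the points processed at $q$. Each opening appends a cluster that is absent from the queue. After $\ell$ openings in a stretch, the queue holds $\ell$ distinct clusters of that stretch, hence all of them, and no further site of the stretch opens. ∎

### A.2 Analysis of consolidation

At most $k$ misses create founders, and at most $24\ell k$ open sites. A guest of $(q,j)$ has a point within $\Lambda^j$ of $q$ and its founder farther than $\Lambda^{j+1}$ from $q$. By Lemma 1, each open site records at most $\ell$ guests. It remains to count the weight updates.

*The number of keys.* Suppose that an open site $(q,j)$ uses the key $(h,p_h,j)$. Either $p_h=q$, or $p_h$ and $q$ are distinct members of $P_j$ within distance $\Lambda^{j+1}$. So the site $(p_h,j)$ is open or busy. Including the guests, the number of keys ever used is at most
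$$K=6k+24\ell(\ell+1)k .$$

*A target for each key.* Fix a used key $(h,c,j)$, and work in the coordinates $u$ of (3.1). Let $B_h$ have center $z$ and radius $r$ in these coordinates. It meets the unit ball, at its founder or at the point that made it a guest.

If $B_h$ contains the unit ball, put $v=0$. Otherwise $|\,\|z\|-r\,|\le1$, and we put
$$v=\frac{(r^2-\|z\|^2,\ 2z,\ -1)}{2r+1},\qquad\text{so that}\qquad \langle v,\phi\rangle=\frac{r^2-\|u-z\|^2}{2r+1}.$$
In both cases $\|v\|^2\le1+4+1=6$.

Let $\|u\|\le1$. If $u\in B_h$, then $\langle v,\phi\rangle\ge0$. If $u$ is at distance $\delta>0$ from $B_h$, then
$$\langle v,\phi\rangle=-\frac{\delta(\delta+2r)}{1+2r}\le-\min(\delta,1)^2. \tag{A.2}$$

*The number of updates.* Concatenate the weights of all used keys into $W$, and their targets into $V$. Then $\|V\|^2\le6K$.

An update involves $\ell+1$ distinct keys. It adds to $W$ a vector $g$ with $\|g\|^2\le3\ell(\ell+1)$. Every guess scored at least as high as $y$, so $\langle W,g\rangle\le0$.

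The founders of $y$ and of the $\ell$ guesses are all farther than $\Lambda^{j-1}$ from $x$, and $x\in B_y$. By Lemma 1, these $\ell+1$ balls cannot all cross the shell $(x,\Lambda^{j-2})$. So some guessed ball is farther than $\Lambda^{j-2}$ from $x$, which means $\delta>1/(2\Lambda^3)$ in (A.2). No guessed ball contains $x$. Hence
$$\langle V,g\rangle\ge\gamma:=\frac1{4\Lambda^6}.$$

After $T$ updates,
$$T\gamma\le\langle V,W\rangle\le\sqrt{6K}\,\sqrt{3\ell(\ell+1)T},$$
so $T\le18\ell(\ell+1)K/\gamma^2$. This is $k$ times a polynomial in $L$, which completes the proof of Theorem 1. ∎

### A.3 Analysis of the lower bounds

Unless stated otherwise, $\mathcal X=\{e_1,\dots,e_n\}$. For disjoint nonempty $A,B\subset\mathcal X$, the vector $\sum_{x\in A}x-\sum_{x\in B}x$ defines a hyperplane with $A$ strictly on one side, $B$ strictly on the other, and all remaining points on it. A finite subset of an open halfspace lies in a closed ball inside that halfspace. So $A$ and $B$ are cut out by disjoint balls.

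Consequently, *any $2L$ clusters together with any number of singletons form a clustering of ply at most $L$.* To see this, pair up the $2L$ clusters and give the singletons tiny balls.

**(a)** We use the following theorem of Liu and Mukherjee [12]. A deterministic algorithm that is not told the number of parts needs $\ell n'-\binom{\ell+1}2$ queries on some partition of $n'$ elements into $\ell$ parts.

Fix $k-\ell$ singletons and apply this to the other $n'=n-k+\ell$ points. A certificate also needs $\binom k2-\binom\ell2$ cannot-links that involve the fixed singletons. The sum is $\ell(n-k)+\binom k2$.

**(b)** Fix $k-2$ singletons and two points $a\in A$, $b\in B$. Assign the other $n-k$ points to $A$ or $B$ by independent fair coins. Consider the graph of queries on $A\cup B$, starting with the edge $ab$.

This graph must end connected, so exactly $n-k$ queries join two components. Given the history, each of these returns a cannot-link with probability $1/2$. A certificate also needs $n-k$ must-links, and $\binom k2-1$ cannot-links that involve the fixed singletons.

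**(c)** The distribution in (b) has entropy $n-k$, which gives the first bound.

For the second, take $e_1,\dots,e_{k+1}$, and let a uniformly random pair form a cluster, the rest being singletons. Add $n-k-1$ points within $0.1$ of $e_1$ to the cluster of $e_1$. A ball of radius $0.9$ about the midpoint of the pair and balls of radius $0.1$ about the other vertices show that the ply is 1.

Each query tests at most one of the $N=\binom{k+1}2$ pairs. The algorithm must find the pair or exclude all the others. This takes at least $(N-1)/2$ queries in expectation.

**(d)** Fix $k-3$ singletons and two points $a\in A$, $b\in B$. This leaves $f=n-k+1\ge3$ free points, one of which will be a further singleton.

The adversary keeps the graph of queries on $a$, $b$ and the free points, starting with the cannot-link $ab$. It answers cannot-link to any query that joins two components. Inside a component, it gives the answer forced by a division into two classes. Such a division always exists. Splitting off any free point that has no must-link then gives a consistent clustering with $k$ clusters.

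The algorithm therefore cannot stop while at least three free points have no must-link. When this first fails, at least $(f-2)/2$ must-links have been returned, and some free point $z$ still has none. The adversary makes $z$ the singleton. It answers later queries on $z$ with cannot-link, without adding them to the graph.

At the end, every other free point must be connected to $a$, since otherwise the classes in its component could be swapped. This takes at least $f-1$ joining queries, all answered cannot-link. The total is at least $3f/2-2$. ∎

### A.4 Analysis of trusting algorithms

Here $L=1$ and $\Lambda=37$. To place a point *directly* is to compare it with one point of each known cluster, at a cost of at most $k$. Two known clusters $A,B$ *anchor* a set $Y$ if every other cluster has at most one point in $Y$. We call those points *strays*.

**LEMMA 4.** *An anchored set of $t$ points can be placed with $\frac32t+O(k^2)$ queries deterministically, or with $t+O(k^2t^{2/3})$ in expectation.*

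*Proof.* Fix a placed point $a\in A$. For the first bound, compare every point with $a$. Pair up those that are not in $A$, and query each pair. A must-linked pair lies in $B$. At most $k$ pairs are cannot-linked, since each contains a stray. Place these pairs and any unpaired point directly.

For the second bound, cut the set into batches of size $s=\lceil t^{2/3}\rceil$, the last possibly smaller. Process each batch in random order with an initially empty stack. If the stack is empty, compare the next point with $a$ and push it. Otherwise compare it with the top point: pop the top on a must-link, and push the new point on a cannot-link. At the end of the batch, place the points on the stack directly.

A stray is pushed and never popped, so it is detected. In that case, place the whole batch directly. This costs $O(k^2s)$ over all batches. If there is no stray, the batch lies in $A\cup B$ and its queries form a tree containing $a$, so all its labels are determined.

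In a batch without strays, let $\xi_i=\pm1$ indicate the cluster of the $i$-th point. Cancelling two equal neighbors preserves the alternating sum of a sequence, and the labels on the stack alternate. The final height is therefore $|\sum_i(-1)^i\xi_i|$.

Condition on the unordered pair of points in positions $2i-1,2i$, for every $i$. The differences $\xi_{2i}-\xi_{2i-1}$ are then independent, symmetric and at most 2 in absolute value. So the expected height is at most $\sqrt{2s}+1$. Summing over the batches proves the bound. ∎

Put $M=12800$ and fix an integer $m$. A *block* is a set of $m^2$ points of one of two types.

- It is *round* if, after scaling, all its squared distances lie in $[1,1+1/M]$.
- It is *graded* if there are a point $z$ and an ordering with $0<\|x_{i+1}-z\|\le\|x_i-z\|/37$ for all $i$.

**LEMMA 5.** *There is a number $N(m)$, independent of $d$, such that any $N(m)$ points contain a block.*

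*Proof.* Let $Y$ have diameter $D$, and take a maximal $D/200$-separated subset. Color its pairs by rounding their squared distances down to powers of $1+1/M$. The number of colors is bounded by a constant. By Ramsey's theorem, the subset contains a round block if its size is at least some $R=R(m)$.

Otherwise, a ball of radius $D/200$ contains a subset $Y'$ of at least $|Y|/R$ points. Some $x_1\in Y$ is at distance at least $0.49D$ from all of $Y'$, while $Y'$ has diameter at most $D/100$. Repeat inside $Y'$.

Starting from $2R^{m^2}$ points, we either find a round block or complete $m^2$ steps. In the latter case, the chosen points are graded about any point $z$ of the last subset. ∎

**LEMMA 6.** *Two clusters that each have at least $M$ points in a round block anchor it.*

*Proof.* Let $\mu_A,\mu_B$ be the centroids of $M$ such points from each cluster. Each of the two sets has variance at least $(1-1/M)/2\ge1/4$. Subtracting the two variances from the mean squared distance between the sets gives $\|\mu_A-\mu_B\|^2\le2/M=\eta^2$, where $\eta=1/80$.

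Let the ball of $A$ have center $c$ and radius $r$. Then $r^2-\|\mu_A-c\|^2\ge1/4$. Also $r-\|\mu_A-c\|<\eta$, because $\mu_B$ lies outside this ball. Hence $2r\eta\ge1/4$, that is, $r\ge10$. The same holds for $B$.

Move the origin to $\mu_A$. Inside the two balls, choose balls of radius 10 containing $\mu_A$ and $\mu_B$, with centers $\alpha$ and $\beta$. Then $\|\alpha\|,\|\beta\|\le10+\eta$ and $\|\alpha-\beta\|>20$. By the parallelogram law, their midpoint $o$ satisfies $\|o\|^2\le(10+\eta)^2-100<1$.

A third ball with two points of the block has radius at least $1/2$. It therefore contains a ball of radius $1/2$ that holds a block point. The center $\zeta$ of this ball has $\|\zeta\|\le2$. Disjointness now gives
$$10.5^2<\frac{\|\zeta-\alpha\|^2+\|\zeta-\beta\|^2}2=\|\zeta-o\|^2+\frac{\|\alpha-\beta\|^2}4\le9+(10+\eta)^2<110,$$
which is false. ∎

*Proof of Theorem 3.* By Lemma 5, split $\mathcal X$ into blocks and fewer than $N(m)$ leftover points. Place the leftover points directly.

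In a round block, place points one at a time, trying first the cluster seen most often in the block. Stop when two clusters have $M$ points in it, or when the block is exhausted. Until then, a point whose cluster already has $M$ points costs one query, and there are at most $kM$ other points. Place the rest by Lemmas 6 and 4.

Cut a graded block into $m$ segments of $m$ consecutive points. In each segment, place points from the left until two clusters have appeared, trying the previous point's cluster first. Do the same from the right on the unplaced points. All but four of the points so placed cost one query each.

Suppose that points remain and both ends show the same two clusters. These clusters anchor the remainder. Indeed, if $x_s,x_t$ with $s<t$ shared a third cluster, three balls would cross the shell $(z,\|x_t-z\|)$. So Lemma 4 applies.

If the ends show different pairs, place the remainder directly. Such a segment meets at least three clusters. By Lemma 1, they cannot all have block points both before and after the segment. So the segment contains the first or last block point of some cluster, and there are at most $2k$ such segments.

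Let $\lambda=3/2$ in the deterministic case and $\lambda=1$ in the randomized case. Each block costs at most $\lambda m^2+O(k^2m^{5/3})$. The total is at most
$$\lambda n+O(k^2n\,m^{-1/3})+kN(m).$$
Letting $m$ grow slowly enough with $n$ completes the proof. ∎
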